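# How Much Induction Is Needed to Prove Strong Equivalence in Mini-GRINGO?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-GRINGO programs are strongly equivalent whenever their first-order translations are equivalent in the deductive system HTA. The converse fails, and the known complete extension of HTA has inference rules with infinitely many premises. We add to HTA all true sentences about built-in symbols and ask how much induction is then needed. For weakly safe programs, which include the safe ones, we obtain a complete system using ordinary induction for formulas with two nested blocks of quantifiers outside built-in subformulas. One block is not enough: it proves exactly those equivalences between such programs that have ground resolution derivations of bounded width. Without induction, the condition becomes bounded length. For arbitrary programs, under the usual assumption that numerals are contiguous, completeness is achieved by also adding instances of Ramsey's theorem. For some orders on symbolic constants, even unrestricted induction cannot replace them.

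## 1 Introduction

A part of an answer set program can be replaced by a strongly equivalent group of rules without looking at the rest of the program (Lifschitz et al. 2001). For the language mini-GRINGO, which has variables and integer arithmetic, such replacements can be justified by deduction. Lifschitz (2021) defined a system HTA ("here-and-there with arithmetic") and proved that programs $\Pi_1$, $\Pi_2$ are strongly equivalent if their translations $\tau^*\Pi_1$, $\tau^*\Pi_2$ are equivalent in it.

He also showed that this condition is not necessary. In the program
$$p(0),\qquad p(X+1)\leftarrow p(X),\qquad p(X)\leftarrow X+1>0, \tag{1}$$
the last rule is redundant, but HTA cannot derive it from the other two. His paper asks whether HTA becomes complete if we add induction, the schema
$$\exists V(F\to\forall V F) \tag{2}$$
of Lifschitz et al. (2007), or similar axioms. It asks also whether there are examples like (1) with finite stable models.

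Fandinno and Lifschitz (2023) obtained a complete system by adding $\omega$-rules, at the price of making proofs infinite. Their work on counting (Fandinno and Lifschitz 2025) includes a system with finite proofs, which is shown there to be sound. Among its axioms are induction and the set *Std* of all true sentences about built-in symbols.

We show that *Std* and induction make HTA complete for all programs satisfying a weak safety condition. We also describe exactly what can be proved about these programs with less induction. The description refers to resolution derivations of the ground instances of each program from those of the other:

| Added to HTA + *Std* | The equivalence is provable iff |
|---|---|
| nothing | there are derivations of bounded length |
| induction with one block of quantifiers | there are derivations of bounded width |
| induction with two nested blocks | the programs are strongly equivalent |

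The three levels are different, and the last two are separated by nonrecursive programs with finite stable models. Schema (2) is not needed at any level. Without the safety condition, completeness can fail even with unrestricted induction, and we restore it by axioms expressing Ramsey's theorem.

The proofs borrow several techniques. Separate propositional letters for "here" and "there" were used by Pearce et al. (2001) and Lin (2002). The first line of the table is a form of Herbrand's theorem. Verifying a coded propositional derivation by induction is standard in bounded arithmetic (Krajíček 2019). For the second line we combine the forcing method of Paris and Wilkie (1985) with the view of width due to Atserias and Dalmau (2008) and an interval-shrinking argument of Galesi et al. (2025). Building a model from homogeneous sets goes back to Ramsey (1930).

After the preliminaries in Section 2, the additional axioms are listed in Section 3. The main theorems are stated in Section 4 and proved in Section 5. Section 6 shows what goes wrong if *Std* or the Ramsey axioms are omitted, and Section 7 lists open questions.

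## 2 Background

### 2.1 Programs and Formulas

We use the syntax of mini-GRINGO and the two-sorted signature $\sigma$ of Lifschitz (2021, Section 2), and write numerals without overlines. *Precomputed terms* are numerals, symbolic constants, *inf* and *sup*. They are totally ordered, with endpoints *inf* and *sup*. As in Lifschitz (2022), numerals are ordered in the standard way and are *contiguous*: everything between two numerals is a numeral. The order is otherwise arbitrary.

Generic variables range over precomputed terms, and integer variables over numerals. The letters $D,K,M,N$ stand for integer variables. Substitutions always respect sorts. A formula is *built-in* if it contains no predicate symbols $p/n$. The *standard structure* $\mathfrak S$ gives the sorts, object constants, arithmetic operations and comparisons their intended meanings. A built-in sentence is *true* if it holds in $\mathfrak S$.

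The translation $\tau^*$ (Lifschitz et al. 2019) uses formulas $val_{\mathbf t}(\mathbf Z)$, which say that $\mathbf Z$ is a tuple of values of the terms $\mathbf t$. They are formed from comparisons using $\land$, $\lor$ and $\exists$. In the body of a rule,

- $p(\mathbf t)$ becomes $\exists\mathbf Z(val_{\mathbf t}(\mathbf Z)\land p(\mathbf Z))$, and each *not* in front of it puts $\neg$ in front of $p(\mathbf Z)$;
- $t_1\prec t_2$ becomes $\exists Z_1Z_2(val_{t_1}(Z_1)\land val_{t_2}(Z_2)\land Z_1\prec Z_2)$.

The sentence $\tau^*R$ is the universal closure of the implication from the translated body of $R$ to
$$\forall\mathbf Z(val_{\mathbf t}(\mathbf Z)\to p(\mathbf Z)),\qquad \forall\mathbf Z(val_{\mathbf t}(\mathbf Z)\to p(\mathbf Z)\lor\neg p(\mathbf Z)),\qquad\text{or}\quad\bot,$$
depending on whether the head is $p(\mathbf t)$, $\{p(\mathbf t)\}$ or empty. For a program $\Pi$, $\tau^*\Pi$ is the conjunction of these sentences.

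### 2.2 HTA and HT-Structures

The system HTA extends two-sorted intuitionistic logic with equality by four groups of axioms. Group A is the schema $F\lor(F\to G)\lor\neg G$. It implies $\neg F\lor\neg\neg F$ and the equivalence between $F\lor\neg F$ and $\neg\neg F\to F$. Groups B–D consist of true built-in sentences: order axioms, true ground comparisons and negated comparisons, and true sentences of integer arithmetic.

Let $\mathfrak M$ be any structure for the built-in symbols, with equality understood as identity. An *HT-structure* over $\mathfrak M$ is a pair $\langle I,J\rangle$ of sets of atoms with arguments in $\mathfrak M$ such that $I\subseteq J$. We view it as a Kripke model with two worlds. The atoms true "here" are those in $I$, the atoms true "there" are those in $J$, and both worlds share $\mathfrak M$. It *satisfies* the sentences that hold here. Intuitionistic logic, Group A and schema (2) are sound for HT-structures (Lifschitz et al. 2007).

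An HT-structure is *standard* if $\mathfrak M=\mathfrak S$. Proposition 4 of Lifschitz et al. (2019) and Theorem 3 of Harrison et al. (2017) give the following.

**Fact.** *Programs $\Pi_1$, $\Pi_2$ are strongly equivalent iff $\tau^*\Pi_1$ and $\tau^*\Pi_2$ are satisfied by the same standard HT-structures.*

### 2.3 Transforming Rules into Clauses

From now on, a *literal* is a formula $A$, $\neg A$ or $\neg\neg A$, where $A$ is an atom $p(\mathbf t)$ without operation symbols. A *clause* $\Gamma\rhd\Delta$ is a pair of finite sets of literals, identified with the formula $\bigwedge\Gamma\to\bigvee\Delta$. Its *width* is $|\Gamma|+|\Delta|$. Inclusion and union of clauses are understood componentwise.

A *guarded clause* is a formula $\forall\mathbf V(G\to C)$, where the *guard* $G$ is built-in and $C$ is a clause. Its *instances* are the ground clauses $C(\mathbf v)$ such that $G(\mathbf v)$ is true. Instances over a structure $\mathfrak M$ are defined in the same way.

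Given a rule $R$, move the quantifiers of $\tau^*R$ to the front. If $R$ is a choice rule, replace the consequent $p(\mathbf Z)\lor\neg p(\mathbf Z)$ by $p(\mathbf Z)$ and add $\neg\neg p(\mathbf Z)$ to the antecedent. The result is a guarded clause $\kappa R$, equivalent to $\tau^*R$ in intuitionistic logic with Group A. Its guard is quantifier-free, the arguments of its literals are variables, and its right side has at most one member.

We always discuss a fixed pair of programs, and $P$ is the set of their predicate symbols. By adding variables, we may assume that for every precomputed term $c$ in either program the guard of $\kappa R$ has a conjunctive term $V=c$. This does not affect the instances.

For either program $\Pi$, the set $Cl(\Pi)$ consists of

- the guarded clauses $\kappa R$ for $R\in\Pi$;
- the guarded clauses $\kappa'R$ obtained from them by putting $\neg\neg$ before every unnegated literal;
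- the universal closures of the *auxiliary clauses*
$$A\rhd\neg\neg A,\qquad \neg A,\neg\neg A\rhd\emptyset,\qquad \emptyset\rhd\neg A,\neg\neg A,$$
where $A$ is $p(\mathbf Z)$ for $p\in P$ and distinct generic variables $\mathbf Z$.

A rule $R$ is *weakly safe* if, in every instance $\Gamma\rhd\Delta$ of $\kappa R$, each argument of a literal is a numeral, or occurs in $R$, or is an argument of an unnegated member of $\Gamma$. A program is weakly safe if all its rules are. It is sufficient that every variable of each rule

- be an argument of a body literal without *not*, or
- occur in the scope of an operation symbol, or
- be linked by equalities in the body to such a variable or to a term that is not a variable.

Thus weak safety is more liberal than the usual safety condition. Program (1), for example, is weakly safe.

### 2.4 Resolution

A *valuation* assigns truth values to the ground literals with predicate symbols in $P$, treating them as unrelated propositional letters. It *falsifies* $\Gamma\rhd\Delta$ if it makes all of $\Gamma$ true and all of $\Delta$ false. Otherwise it *satisfies* the clause. Entailment between ground clauses refers to these valuations. The valuation *of* an HT-structure $\langle I,J\rangle$ makes $A$ true iff $A\in I$, $\neg A$ true iff $A\notin J$, and $\neg\neg A$ true iff $A\in J$.

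A *derivation* from a set $\mathcal C$ of ground clauses is a finite sequence of ground clauses in which every member $\Gamma\rhd\Delta$ satisfies one of two conditions:

(i) it contains a member of $\mathcal C$ or an earlier clause, or $\Gamma\cap\Delta\neq\emptyset$;

(ii) for some literal $L$, each of the clauses $\Gamma\rhd\Delta,L$ and $\Gamma,L\rhd\Delta$ contains an earlier clause.

Its *length* is the number of its clauses, and its *width* is the maximum of their widths. We reserve the word "proof" for HTA and its extensions.

Derivable clauses are entailed by $\mathcal C$. Conversely, if $\mathcal C$ entails $C$, then $C$ has a derivation that uses only literals from $\mathcal C$ and $C$. Indeed, by compactness a finite subset $\mathcal C_0$ entails $C$. Every extension of $C$ in which all literals of $\mathcal C_0$ occur satisfies (i), and the added literals can be removed one by one using (ii).

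## 3 Extensions of HTA

We consider three more groups of axioms. The signature and the inference rules remain the same.

**E. The set *Std*** of all true built-in sentences. It includes Groups B–D. We write $\mathrm{HTA}^+$ for HTA + *Std*.

**F. Induction axioms.** These are the universal closures of the formulas
$$F(0)\land\forall N(N\ge0\land F(N)\to F(N+1))\to\forall N(N\ge0\to F(N)).$$
A formula has *depth* 0 if it is a propositional combination of atomic formulas and built-in formulas. It has depth at most $d+1$ if it is a propositional combination of formulas $\forall\mathbf V F$ and $\exists\mathbf V F$, where $F$ has depth at most $d$ and the list $\mathbf V$ may be empty. By *Ind* we denote the set of all induction axioms, and by $Ind_d$ the set of those in which $F$ has depth at most $d$.

**G. Ramsey axioms.** These are needed only for programs that are not weakly safe. They say that infinite sets have finite subsets on which the predicates are homogeneous, as long as the additional integer arguments stay within a given bound.

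Choose a finite set $P$ of predicate symbols, a positive integer $m$, a list $\mathbf U$ of variables, and built-in formulas $F_1(Y),\dots,F_r(Y)$ whose other free variables are in $\mathbf U$. Take fresh generic variables $Y_{j,i}$ ($1\le j\le r$, $1\le i\le m$) and fresh integer variables $N$ and $\mathbf M=M_1,\dots,M_e$, where $e$ is the largest arity in $P$. For $S\subseteq\{1,\dots,r\}$, let $\mathbf Y_S$ list the variables $Y_{j,i}$ with $j\in S$.

Consider the literals with predicate symbols in $P$ and arguments among $\mathbf U,\mathbf Y_S,\mathbf M$. Two of them are *similar* if one turns into the other under a renaming $Y_{j,i}\mapsto Y_{j,f_j(i)}$, where each $f_j$ is strictly increasing on the indices that occur. Let $Inc_S$ be the built-in formula saying that, for every $j\in S$, $Y_{j,1}<\dots<Y_{j,m}$ and all these elements satisfy $F_j$. Let $Sim_S$ be the conjunction of the guarded clauses
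$$\forall\mathbf M\Big(\bigwedge_l -N\le M_l\le N\to(L\to L')\Big)$$
over all pairs of similar literals $L,L'$.

A *Ramsey axiom* is the universal closure of a formula
$$G\to\bigvee_{k=1}^n\big(G_k\land\exists\mathbf Y_{S_k}(Inc_{S_k}\land Sim_{S_k})\big). \tag{3}$$
Here $G,G_1,\dots,G_n$ are built-in formulas with free variables in $\mathbf U$, subject to the following condition: whenever $G$ is true, there is a $k$ such that $G_k$ is true and every $F_j$ with $j\in S_k$ defines an infinite set. The set of Ramsey axioms is denoted by *Ram*.

Like Group D of HTA, Groups E and G are defined in terms of truth. No complete system can have recursively enumerable axioms. For a polynomial $t$, the weakly safe constraint $\leftarrow t=0$ is strongly equivalent to the empty program iff $t$ has no integer roots, and by Matiyasevich's theorem this property is not recursively enumerable.

## 4 Proving Strong Equivalence

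Two programs are *equivalent in bounded length* if there is a number $k$ such that, for every rule $R$ of either program, every instance of $\kappa R$ has a derivation of length at most $k$ from the instances of $Cl(\Pi)$, where $\Pi$ is the other program. Equivalence *in bounded width* is defined likewise.

**Theorem 1.** *For any weakly safe mini-GRINGO programs $\Pi_1$ and $\Pi_2$, the formula $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$ is provable*

*(a) in $\mathrm{HTA}^+$ iff the programs are equivalent in bounded length;*

*(b) in $\mathrm{HTA}^++Ind_1$ iff they are equivalent in bounded width;*

*(c) in $\mathrm{HTA}^++Ind_2$ iff they are strongly equivalent.*

*All three assertions remain true if schema (2) is added, and (c) remains true with Ind in place of $Ind_2$.*

**Corollary.** *Weakly safe programs $\Pi_1$, $\Pi_2$ without negation and without choice rules are strongly equivalent iff $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$ is provable in $\mathrm{HTA}^++Ind_1$.*

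**Theorem 2.** *Arbitrary mini-GRINGO programs $\Pi_1$, $\Pi_2$ are strongly equivalent iff $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$ is provable in $\mathrm{HTA}^++Ind_2+Ram$.*

Two examples separate the three parts of Theorem 1.

**Example 1.** Program (1) is equivalent in bounded width to its first two rules, because the clauses $\emptyset\rhd p(n)$, $n\ge0$, have derivations of width 2. Every derivation of $\emptyset\rhd p(n)$ must use each of the $n$ premises $p(i)\rhd p(i+1)$, $0\le i<n$. Indeed, all instances other than the $i$-th of these are satisfied when $I=\{p(0),\dots,p(i)\}$ and $J$ contains all atoms. So the length is unbounded.

**Example 2.** Let $\Pi_1$ consist of the rule
$$p(0\,..\,Z,\,0)\leftarrow q(Z) \tag{4}$$
and the constraints
$$\begin{aligned}&\leftarrow q(Z)\land p(X,Z),\\ &\leftarrow p(X,Z)\land \mathit{not}\ p(X,Z+1)\land p(Y,Z)\land\mathit{not}\ p(Y,Z+1)\land X\ne Y.\end{aligned} \tag{5}$$
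Let $\Pi_2$ be obtained by adding
$$\leftarrow q(Z)\land Z+1>0. \tag{6}$$

These programs are strongly equivalent. Suppose that a standard HT-structure $\langle I,J\rangle$ satisfies $\tau^*\Pi_1$ and that $q(n)\in J$ for some $n\ge0$. For each $i\in\{0,\dots,n\}$, the set $J$ contains $p(i,0)$ but not $p(i,n)$. Hence it contains $p(i,j)$ but not $p(i,j+1)$ for some $j\in\{0,\dots,n-1\}$. Two values of $i$ share the same $j$, contrary to (5).

On the other hand, for $n\ge1$ the instance $q(n)\rhd\emptyset$ has no derivation of width less than $n$ from the instances of $Cl(\Pi_1)$. For a partial injection $f$ from $\{0,\dots,n\}$ to $\{0,\dots,n-1\}$, let $\alpha_f$ be the valuation given by
$$I=J=\{q(n)\}\cup\{p(i,j): i\in\operatorname{dom}f,\ 0\le j\le f(i)\}.$$
A clause *mentions* $i\in\{0,\dots,n\}$ if $i$ is the first argument of $p$ in one of its literals. Call a clause *bad* if it is falsified by some $\alpha_f$ such that $f$ is defined on all numbers that the clause mentions. Subclauses of bad clauses are bad. No instance of $Cl(\Pi_1)$ is bad, and neither is a clause with a literal on both sides.

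Let $\Gamma\rhd\Delta$ be a bad clause of width less than $n$, and let $L$ be a literal. Restrict $f$ to the at most $n-1$ numbers mentioned, and then extend it injectively to the number mentioned by $L$, if any. This shows that $\Gamma\rhd\Delta,L$ or $\Gamma,L\rhd\Delta$ is bad. Hence a derivation of width less than $n$ has no first bad clause. But $q(n)\rhd\emptyset$ is bad.

By Theorem 1, this equivalence can be proved with $Ind_2$ but not with $Ind_1$. The programs are safe and nonrecursive, and their stable models remain finite after any finite set of facts is added. This answers the question about finite stable models mentioned in the introduction.

## 5 Proofs of the Theorems

### 5.1 Plan of the Proof

A literal or clause is *over* a set $B$ if all its arguments belong to $B$.

**Lemma 1.** *Every standard HT-structure satisfies Std, Ind and Ram.*

**Lemma 2.** *The members of $Cl(\Pi)$ follow from $\tau^*\Pi$ in HTA. A valuation over a structure $\mathfrak M$ satisfies all their instances over $\mathfrak M$ iff it is the valuation of an HT-structure over $\mathfrak M$ that satisfies $\tau^*\Pi$.*

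**Lemma 3.** *Let $\Pi$ be weakly safe, and let $B$ contain all numerals and all precomputed terms occurring in $\Pi$. Any derivation of a clause over $B$ from the instances of $Cl(\Pi)$ can be turned into one that consists of clauses over $B$, without increasing its length or width.*

**Lemma 4.** *Let $\Sigma_1,\dots,\Sigma_n$ be guarded clauses and $C$ a clause, all with free variables in $\mathbf V$. There is a built-in formula $Prov(\mathbf V)$ such that*

- *$Prov(\mathbf v)$ is true iff $C(\mathbf v)$ has a derivation from the instances of $\Sigma_1(\mathbf v),\dots,\Sigma_n(\mathbf v)$ in which all arguments are numerals or members of $\mathbf v$;*
- *$Prov\land\Sigma_1\land\dots\land\Sigma_n\to C$ is provable in $\mathrm{HTA}^++Ind_2$.*

*If only derivations of width at most a fixed $k$ are considered, the same holds with $\mathrm{HTA}^++Ind_1$. If only derivations of length at most $k$ are considered, it holds with $\mathrm{HTA}^+$.*

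**Lemma 5.** *If $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$ is provable in $\mathrm{HTA}^+$ with schema (2), then the programs are equivalent in bounded length. If it is provable in $\mathrm{HTA}^++Ind_1$ with schema (2), then they are equivalent in bounded width.*

**Lemma 6.** *Let $R\in\Pi_2$. If the instances of $Cl(\Pi_1)$ entail all instances of $\kappa R$, then $\kappa R$ follows from $Cl(\Pi_1)$ in $\mathrm{HTA}^++Ind_2+Ram$.*

The theorems follow from these lemmas. By Lemma 1 and the Fact, provability in any of our systems implies strong equivalence. This gives the corresponding halves of Theorems 1(c) and 2. The "only if" halves of Theorem 1(a,b) are Lemma 5.

Now let $\Pi_1$, $\Pi_2$ be strongly equivalent, let $R\in\Pi_2$, and write $\kappa R$ as $\forall\mathbf V(G\to C)$. By the Fact and Lemma 2, the instances of $Cl(\Pi_1)$ entail those of $\kappa R$. Lemmas 6 and 2 then give a proof of $\tau^*\Pi_1\to\tau^*R$. Theorem 2 follows by symmetry.

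Suppose in addition that the programs are weakly safe. If $G(\mathbf v)$ is true, then $C(\mathbf v)$ has a derivation from the instances of $Cl(\Pi_1)$, and $\mathbf v$ includes the precomputed terms of $\Pi_1$. By Lemma 3, all arguments in this derivation can be taken to be numerals or members of $\mathbf v$. Hence $\forall\mathbf V(G\to Prov)$ belongs to *Std*, where $Prov$ is given by Lemma 4 for $Cl(\Pi_1)$ and $C$. So $\tau^*\Pi_1\to\tau^*R$ is provable in $\mathrm{HTA}^++Ind_2$, and (c) follows by symmetry. Starting instead from derivations of bounded length or width, and using the other two versions of Lemma 4, we obtain the "if" halves of (a) and (b).

For the corollary, it remains to check that strongly equivalent programs of that kind are equivalent in bounded width. Let $\Gamma\rhd\Delta$ be an instance of $\kappa R$, $R\in\Pi_2$. Let $I$ be the closure of $\Gamma$ under the instances of the basic rules of $\Pi_1$. From an instance $A_1,\dots,A_k\rhd\Delta'$ and the clauses $\Gamma\rhd A_i$ we can derive $\Gamma\rhd\Delta'$ through the clauses $\Gamma,A_i,\dots,A_k\rhd\Delta'$, whose width is bounded in terms of the programs alone. Thus $\Gamma\rhd A$ is derivable in bounded width for every $A\in I$, and so is $\Gamma\rhd\emptyset$ if $I$ violates a constraint of $\Pi_1$. If $I$ violates none, then $\langle I,I\rangle$ satisfies $\tau^*\Pi_1$ and hence $\tau^*\Pi_2$, so that $\Delta$ meets $I$. In both cases $\Gamma\rhd\Delta$ follows by (i).

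### 5.2 Proofs of Lemmas 1–3

*Lemma 1.* For *Std* there is nothing to prove. For *Ind*, apply ordinary induction in each of the two worlds.

For *Ram* we use the product Ramsey theorem (Graham et al. 1990, Section 5.1). Write $[A]^k$ for the set of $k$-element subsets of $A$. The theorem says that, given $m$, the exponents $k_j$ and the number of colors, every coloring of $\prod_j[A_j]^{k_j}$ with sufficiently large sets $A_j$ is constant on $\prod_j[A'_j]^{k_j}$ for some $m$-element sets $A'_j\subseteq A_j$. By iteration, this holds for finitely many colorings at once, possibly with different exponents.

Fix values of $\mathbf U$ and $N$ in (3) that make $G$ true, and take $k$ as in the condition on the axiom. For $j\in S_k$, let $A_j$ be the infinite set defined by $F_j$. Each literal $L$ of $Sim_{S_k}$, together with values of $\mathbf M$ in $[-N,N]$, defines a coloring. The chosen elements of $A_j$ are substituted in increasing order for the variables $Y_{j,i}$ of $L$, and the color is the pair of truth values of $L$ in the two worlds. There are finitely many such colorings. Sets homogeneous for all of them provide values of $\mathbf Y_{S_k}$ satisfying $Inc_{S_k}\land Sim_{S_k}$. ∎

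*Lemma 2.* The auxiliary clauses are provable in HTA. Since the right side of $\kappa R$ has at most one member, $\kappa'R$ follows from $\kappa R$ intuitionistically. The instances of the auxiliary clauses say exactly that a valuation comes from a pair $I\subseteq J$. For such a valuation, the instances of $\kappa R$ and $\kappa'R$ express the conditions that the implication in $\kappa R$ imposes on the worlds "here" and "there" respectively. ∎

*Lemma 3.* For every atom $A$ that is not over $B$, make $A$ and $\neg\neg A$ false and $\neg A$ true. Call a clause *settled* if one of these literals is false and on its left side, or true and on its right side. Every instance of $Cl(\Pi)$ that is not over $B$ is settled. For $\kappa R$ and $\kappa'R$ this follows from weak safety, and for the auxiliary clauses it is immediate.

Delete the settled clauses from the derivation, and delete from the other clauses all literals that are not over $B$. Consider an unsettled member $\Gamma\rhd\Delta$. Any instance or earlier clause contained in it is unsettled, and any literal in $\Gamma\cap\Delta$ is over $B$. So condition (i) is preserved. Condition (ii) is preserved if $L$ is over $B$. If $L$ is not over $B$, then one of $\Gamma\rhd\Delta,L$ and $\Gamma,L\rhd\Delta$ is unsettled. The earlier clause contained in it survives, and after the deletions it is contained in what remains of $\Gamma\rhd\Delta$. So (i) applies. ∎

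### 5.3 Proof of Lemma 4

Let the integer $2i$ be a name for the numeral $i$, and let $1,3,5,\dots$ be names for the members of $\mathbf V$. The relation "$M$ names $Z$" is expressed by a built-in formula with parameters $\mathbf V$. A finite sequence of clauses whose arguments are given by names can be coded by an integer $D$, with arithmetically definable decoding.

Let $\ell(\mathbf Z)$ range over the finitely many forms $p(\mathbf Z)$, $\neg p(\mathbf Z)$, $\neg\neg p(\mathbf Z)$, $p\in P$. There are built-in formulas $Left_\ell(K,\mathbf Z)$ and $Right_\ell(K,\mathbf Z)$, with parameters $D,\mathbf V$, saying that $\ell(\mathbf Z)$ is on the left, respectively right, side of the $K$-th clause $E_K$ coded by $D$. If there is no such clause, $E_K$ is understood to be empty.

Conditions (i) and (ii) can be written in terms of these formulas in the direct way. For example, "$E_K$ contains an instance of $\Sigma_i$" says that some values of the variables of $\Sigma_i$ satisfy its guard and put its literals on the proper sides of $E_K$. The inclusion of the right side of $E_{K'}$ in the right side of $E_K$ extended by $\ell_0(\mathbf Z_0)$ is the conjunction over $\ell$ of
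$$\forall\mathbf Z\big(Right_\ell(K',\mathbf Z)\to Right_\ell(K,\mathbf Z)\lor\mathbf Z=\mathbf Z_0\big),$$
with the equality omitted when $\ell\ne\ell_0$.

Let $Der(D,K_0)$ be the built-in formula saying that $K_0\ge0$, that each of $E_0,\dots,E_{K_0}$ satisfies (i) or (ii), and that $E_{K_0}=C$. Take $Prov$ to be $\exists DK_0\,Der$. It has the required meaning.

Define $True(K)$ as
$$\bigwedge_\ell\forall\mathbf Z\big(Left_\ell(K,\mathbf Z)\to\ell(\mathbf Z)\big)\ \to\ \bigvee_\ell\exists\mathbf Z\big(Right_\ell(K,\mathbf Z)\land\ell(\mathbf Z)\big).$$
Assuming $Der$ and $\Sigma_1,\dots,\Sigma_n$, we prove
$$\forall K\big(0\le K<M\land K\le K_0\to True(K)\big) \tag{7}$$
by induction on $M$. This formula has depth 2. By *Std*, the basis is trivial, and the step reduces to proving $True(M)$ from (7) when $0\le M\le K_0$. So assume that all literals on the left side of $E_M$ hold, and consider the cases provided by $Der$.

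*Case 1: $E_M$ contains an instance of $\Sigma_i$.* The guard and the left side of that instance hold. By $\Sigma_i$, so does the disjunction of its right side. Each disjunctive term is on the right side of $E_M$.

*Case 2: $E_M$ contains an earlier clause or has a literal on both sides.* The consequent of $True(M)$ follows from (7) or from that literal.

*Case 3: condition (ii) holds for $L$ and earlier clauses $E_{K'}$, $E_{K''}$, in that order.* The left side of $E_{K'}$ holds, so by (7) some literal on its right side holds. That literal is on the right side of $E_M$ or is $L$. In the first case we are done. In the second, the left side of $E_{K''}$ holds. By (7), so does some literal on its right side, and that literal is on the right side of $E_M$.

This reasoning is intuitionistic. From (7) with $M=K_0+1$ we obtain $True(K_0)$, and hence $C$.

For width at most $k$, let $C_1(\mathbf Z),\dots,C_h(\mathbf Z)$ be, up to renaming, all clauses of width at most $k$ whose arguments are distinct generic variables. Add to $Der$ the condition
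$$\forall K\Big(0\le K\le K_0\to\bigvee_j\exists\mathbf Z\,(E_K=C_j(\mathbf Z))\Big).$$
The built-in formula $E_K=C_j(\mathbf Z)$ intuitionistically implies $True(K)\leftrightarrow C_j(\mathbf Z)$. Under the assumption $Der$, formula (7) is therefore equivalent to
$$\forall K\mathbf Z\Big(0\le K<M\land K\le K_0\to\bigwedge_j\big(E_K=C_j(\mathbf Z)\to C_j(\mathbf Z)\big)\Big),$$
which has depth 1.

For length at most $k$, add $K_0<k$ to $Der$, and replace the induction axiom by $k$ applications of the induction step. ∎

### 5.4 Proof of Lemma 5

Let "size" mean length in the first assertion and width in the second. Suppose that the programs are not equivalent in bounded size. By symmetry we may assume that, for some $R\in\Pi_2$ with $\kappa R=\forall\mathbf V(G\to C)$ and for every $k$, some instance of $\kappa R$ has no derivation of size at most $k$. All derivations in this section are from instances of $Cl(\Pi_1)$.

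For every clause $E(\mathbf Z)$ whose arguments are variables, add to $\mathfrak S$ the relation
$$Hard_E(\mathbf Z,N):\quad E(\mathbf Z)\text{ has no derivation of size at most }N.$$
By compactness and the Löwenheim–Skolem theorem, the expanded structure has a countable elementary extension $\mathfrak M$ with a positive nonstandard integer $w$ and a tuple $\mathbf v$ satisfying $G(\mathbf v)\land Hard_C(\mathbf v,w)$. The structure $\mathfrak M$ satisfies *Std*. Every nonempty bounded set of integers definable in it has a least and a greatest element. In the rest of the proof, clauses, instances and valuations are over $\mathfrak M$, and clauses are still finite in the usual sense.

*Length.* Suppose that the instances of $Cl(\Pi_1)$ entail $C(\mathbf v)$. Then $C(\mathbf v)$ has a derivation of some standard length $k$. Its correctness depends on finitely many guards and equalities between elements of $\mathfrak M$. In $\mathfrak S$, these guards and equalities imply $\neg Hard_C(\mathbf V,N)$ for all $N\ge k$. The same implication holds in $\mathfrak M$, which is a contradiction.

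So some valuation satisfies the instances of $Cl(\Pi_1)$ and falsifies $C(\mathbf v)$. By Lemma 2, it comes from an HT-structure that satisfies $\tau^*\Pi_1$ but not $\tau^*\Pi_2$. This proves the first assertion.

*Width.* We construct such a valuation for which the HT-structure also satisfies $Ind_1$. Predicate symbols outside $P$ are interpreted as empty.

Call a clause $E(\mathbf z)$ *open* if $Hard_E(\mathbf z,w)$ holds. By elementarity, this does not depend on how the clause is represented in the form $E(\mathbf z)$. Since $w$ exceeds all standard numbers, elementarity also gives three properties.

1. Subclauses of open clauses are open.
2. Instances of $Cl(\Pi_1)$, and clauses with a literal on both sides, are not open.
3. If $\Gamma\rhd\Delta$ is open, then for every $L$ one of $\Gamma\rhd\Delta,L$ and $\Gamma,L\rhd\Delta$ is open.

Call a valuation *admissible* if every clause that it falsifies is open. Admissible valuations satisfy the instances of $Cl(\Pi_1)$. An increasing chain of open clauses in which every literal eventually occurs defines an admissible valuation: make the left sides true and the right sides false. An open clause *forces* a statement if the statement holds for all admissible valuations falsifying that clause.

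Let $F(N)$ have depth at most 1, with parameters from $\mathfrak M$, and fix one of the two worlds. Unfold the definition of truth in that world, replace $\forall$ by $\neg\exists\neg$, and put the matrices in disjunctive normal form. This shows that "$F(n)$ holds in that world" is a Boolean combination $\Phi(n)$ of statements
$$\Psi_i(n):\quad\text{the valuation falsifies some instance of }\Sigma_i(n)\qquad(1\le i\le s),$$
where the $\Sigma_i$ are guarded clauses with parameters. (Compound arguments of atoms are moved into the guards.)

**Claim.** *For every such $\Phi$ and every integer $a\ge0$ of $\mathfrak M$, each open clause has an open extension that forces $\neg\Phi(0)$, or forces $\Phi(a)$, or forces $\Phi(n)\land\neg\Phi(n+1)$ for some $n$ with $0\le n<a$.*

For an open clause $E$ and a set $T\subseteq\{1,\dots,s\}$, let $Pos(E,T)$ be the set of all $n$ such that some open extension of $E$ contains an instance of $\Sigma_i(n)$ for every $i\in T$. By property 1, it suffices to consider extensions by one instance for each $i\in T$. Hence $Pos(E,T)$ is definable in $\mathfrak M$. It can only shrink when $E$ grows.

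Suppose that $T$ is maximal subject to $n\in Pos(E,T)$, and let $E'$ be an extension witnessing this membership. Then $E'$ forces $\Psi_i(n)$ for $i\in T$. It forces $\neg\Psi_i(n)$ for $i\notin T$, since otherwise the union of $E'$ with a falsified instance of $\Sigma_i(n)$ would be open, contrary to maximality. So $E'$ forces a truth value of $\Phi(n)$. That value depends only on $T$, and we denote it by $\Phi[T]$.

In this way, extend the given clause so that it forces values of $\Phi(0)$ and $\Phi(a)$. We may assume that these values are *true* and *false* respectively. For $r=s+1,s,\dots,0$ we find an open extension $E_r$ and integers $0\le b<c\le a$ such that

($*_r$) $E_r$ forces $\Phi(b)\land\neg\Phi(c)$, and no $n$ with $b<n<c$ belongs to $Pos(E_r,T)$ for any $T$ with $|T|\ge r$.

For $r=s+1$, take $b=0$ and $c=a$. Assume ($*_{r+1}$). If $b<n<c$, $E\supseteq E_{r+1}$, $|T|=r$ and $n\in Pos(E,T)$, then $T$ is maximal in the sense above. We proceed in two steps.

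First, look for the greatest $n$ strictly between $b$ and $c$ that belongs to $Pos(E_{r+1},T)$ for some $T$ with $|T|=r$ and $\Phi[T]$ true. If there is one, extend $E_{r+1}$ to an open clause $E'$ forcing $\Phi(n)$, and replace $b$ by $n$. Otherwise let $E'=E_{r+1}$.

Second, look for the least $n$ strictly between the current $b$ and $c$ that belongs to $Pos(E',T)$ for some $T$ with $|T|=r$. If there is one, then $\Phi[T]$ is false, because of the first step. Extend $E'$ to an open clause $E_r$ forcing $\neg\Phi(n)$, and replace $c$ by $n$. Otherwise let $E_r=E'$.

Now ($*_r$) holds. Since $Pos(E_0,\emptyset)$ contains all integers, ($*_0$) implies $c=b+1$. This proves the claim.

There are countably many literals and countably many pairs $\Phi,a$. Starting from $C(\mathbf v)$, build a chain of open clauses, applying property 3 to every literal and the claim to every pair. The resulting valuation gives an HT-structure that satisfies $\tau^*\Pi_1$ but not $\tau^*\Pi_2$. For $F$ of depth at most 1, consider the set of $n\ge0$ such that $F(n)$ holds in a given world. By the claim, if this set contains 0 and is closed under successor, then it contains every $a\ge0$. So the HT-structure satisfies $Ind_1$. ∎

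### 5.5 Proof of Lemma 6

Write $\kappa R$ as $\forall\mathbf V(G\to C)$. Throughout the proof, $\mathbf v$ ranges over tuples that satisfy $G$. We will use the following observation. The guards of $\kappa R$ and $Cl(\Pi_1)$ are quantifier-free. So their truth values are preserved by every strictly increasing partial map on precomputed terms that fixes the numerals and the precomputed terms of the two programs.

*Gaps and profiles.* The *markers* of $\mathbf v$ are 0 and the members of $\mathbf v$ that are not numerals. Let $r=|\mathbf V|+2$. For $1\le j\le r$, the $j$-th *gap* of $\mathbf v$ is the set of non-numerals outside $\mathbf v$ that exceed exactly $j-1$ markers. It is defined by a built-in formula $F_j(Y)$ with parameters $\mathbf V$. Let $g(\mathbf v)\in(\mathbb N\cup\{\infty\})^r$ list the cardinalities of the gaps. The *shape* of $\mathbf v$ records which of its members are numerals, and how the others compare with each other and with 0. There are finitely many shapes.

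A *profile* is a pair $\pi=(s,g)$ such that $g$ is componentwise minimal among the vectors $g(\mathbf v)$ for $\mathbf v$ of shape $s$. By Dickson's lemma, which holds for finite products of well-orders, there are finitely many profiles. Let $S(\pi)=\{j:g_j=\infty\}$. Let $Fit_\pi$ be the built-in formula saying that $\mathbf V$ has shape $s$ and that its $j$-th gap has at least $g_j$ elements for every $j\notin S(\pi)$. Every $\mathbf v$ has the shape of some profile with $g\le g(\mathbf v)$. For that profile, $Fit_\pi(\mathbf v)$ is true and the gaps with indices in $S(\pi)$ are infinite.

Choose $m$ greater than all finite entries of profiles and greater than the number of variables in each member of $Cl(\Pi_1)$. Take fresh generic variables $\mathbf W=(W_{j,i})$, $1\le j\le r$, $1\le i\le m$. Let $Pick$ be the built-in formula saying that, for every $j$, the first $\min(m,g(\mathbf V)_j)$ of the elements $W_{j,i}$ form an increasing sequence in the $j$-th gap. Then $\forall\mathbf V\exists\mathbf W\,Pick$ is in *Std*. With $\mathbf V,\mathbf W$ as $\mathbf U$, the universal closure of
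$$G\land Pick\to\bigvee_\pi\big(Fit_\pi\land\exists\mathbf Y_{S(\pi)}(Inc_{S(\pi)}\land Sim_{S(\pi)})\big) \tag{8}$$
is a Ramsey axiom.

*Reduction to a built-in sentence.* Let $Prov_\pi$ be the formula given by Lemma 4 for the clause $C$ and the guarded clauses in $Cl(\Pi_1)$ and $Sim_{S(\pi)}$, with parameters $\mathbf V,\mathbf W,\mathbf Y_{S(\pi)},N$. We will show that the built-in sentence
$$\forall\mathbf V\mathbf W\Big(G\land Pick\to\exists N\bigwedge_\pi\forall\mathbf Y_{S(\pi)}\big(Fit_\pi\land Inc_{S(\pi)}\to Prov_\pi\big)\Big) \tag{9}$$
is true. The required proof then goes as follows. Assume $Cl(\Pi_1)$ and $G$. Take $\mathbf W$ satisfying $Pick$, and take $N$ given by (9). In each case of (8) we obtain $Prov_\pi$ and $Sim_{S(\pi)}$, and Lemma 4 yields $C$.

*Verification of (9).* Fix $\mathbf v$, a profile $\pi=(s,g)$ such that $Fit_\pi(\mathbf v)$ is true, and tuples $\mathbf w$, $\mathbf y$ satisfying $Pick$ and $Inc_{S(\pi)}$. Call $W_{j,i}$ *active* if $j\notin S(\pi)$ and $i\le g_j$. Let $B$ consist of the numerals, the members of $\mathbf v$ and $\mathbf y$, and the values of the active variables. Let $\mathcal C$ consist of

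- the instances of $Cl(\Pi_1)$ obtained by substituting elements of $B$ for all variables, and
- the instances, for all values of $N$, of those conjunctive terms of $Sim_{S(\pi)}$ in which all variables from $\mathbf W$ are active.

We claim that $\mathcal C$ entails $C(\mathbf v)$. Suppose, to the contrary, that a valuation $\alpha$ satisfies $\mathcal C$ and falsifies $C(\mathbf v)$.

Take a tuple satisfying $G$ that has shape $s$ and gap cardinalities $g$. Replace its numerals by the corresponding members of $\mathbf v$, and call the result $\mathbf v'$. Its gap cardinalities are still $g$. Since numerals are contiguous, the map that fixes numerals and sends $\mathbf v'$ to $\mathbf v$ is strictly increasing. It fixes the precomputed terms of the programs, because $G$ prescribes their positions. Hence $G(\mathbf v')$ is true.

Let $T$ be a set of at most $m$ precomputed terms. An *embedding* for $T$ is a partial map $h$ into $B$ that

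- fixes numerals and sends $\mathbf v'$ to $\mathbf v$;
- for $j\notin S(\pi)$, sends the $i$-th element of the $j$-th gap of $\mathbf v'$ to $w_{j,i}$;
- for $j\in S(\pi)$, maps the elements of $T$ in the $j$-th gap of $\mathbf v'$ into $\{y_{j,1},\dots,y_{j,m}\}$ in a strictly increasing way.

Embeddings exist, and they are strictly increasing, so they preserve guards.

Define a valuation $\beta$ by $\beta(L)=\alpha(hL)$, where $h$ is an embedding for the set of arguments of $L$. If $h'$ is another such embedding, then $hL$ and $h'L$ come from similar literals under the same substitution. Both $hL\rhd h'L$ and $h'L\rhd hL$ then belong to $\mathcal C$. So $\beta(L)$ does not depend on $h$.

Every instance of $Cl(\Pi_1)$ is obtained by substituting at most $m$ terms, and an embedding for these terms maps it to a member of $\mathcal C$. Hence $\beta$ satisfies all instances of $Cl(\Pi_1)$. But it falsifies the instance $C(\mathbf v')$ of $\kappa R$, contrary to the assumption of the lemma.

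Thus $C(\mathbf v)$ has a derivation from $\mathcal C$ consisting of clauses over $B$. It uses finitely many premises, so $Prov_\pi$ holds for all sufficiently large $N$. The bound does not depend on $\mathbf w$ and $\mathbf y$. Indeed, another choice gives a set order-isomorphic to $B$ by a map that fixes $\mathbf v$ and the numerals, and this map carries the premises and the derivation over. Taking the largest of the bounds for the finitely many profiles, we obtain (9). ∎

## 6 Induction Alone Is Not Enough

Let us first see that *Std* cannot simply be omitted, whatever the order on precomputed terms. For a symbolic constant $a$, the term $a+0$ has no values. So the weakly safe constraint $\leftarrow p(a+0)$ is strongly equivalent to the empty program.

Suppose that its translation has a proof in HTA + *Ind* with schema (2). The proof uses finitely many axioms of Group C. Take the structure consisting of the integers, *inf* and *sup*. Interpret $a$ and the other symbolic constants in those axioms by integers of large absolute value, arranged in the prescribed order. All axioms used in the proof hold in the HT-structure with $I=J=\{p(a)\}$, but the translation of the constraint does not.

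The Ramsey axioms cannot be omitted from Theorem 2 either.

**Theorem 3.** *Assume that the symbolic constants follow the numerals and are ordered as*
$$a_0<a_1<a_2<\dots<b_2<b_1<b_0.$$
*Then there are strongly equivalent programs $\Pi_1$, $\Pi_2$ such that $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$ is not provable in $\mathrm{HTA}^++Ind$ with schema (2).*

*Proof.* In both programs of Example 2, replace rule (4) by
$$p(X,0)\leftarrow a_0\le X\land X<\mathit{sup}.$$
The new programs are strongly equivalent by the same pigeonhole argument, with the infinitely many symbolic constants in place of $0,\dots,n$.

A proof of the equivalence would use finitely many members of *Std*, counting Groups B–D. Let $\mathfrak S_n$ be obtained from $\mathfrak S$ by removing $a_i$ and $b_i$ for all $i\ge n$, with the removed constants interpreted arbitrarily. For large $n$, the members of *Std* used in the proof hold in $\mathfrak S_n$. This follows from the usual Ehrenfeucht–Fraïssé game between an order of type $\omega+\omega^*$ and a long finite order. Corresponding elements near the two ends are named by the constants that occur in those axioms, and each numeral is answered by itself.

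The integers of $\mathfrak S_n$ are standard, so all HT-structures over it satisfy *Ind*. Let $c_0,\dots,c_{2n-1}$ be its symbolic constants, and take
$$I=J=\{q(2n)\}\cup\{p(c_i,j):0\le j\le i<2n\}.$$
This HT-structure satisfies $\tau^*\Pi_1$ and all axioms used in the proof. It violates constraint (6), which is a contradiction. ∎

## 7 Future Work

Theorem 2 holds for every order allowed in Section 2.1, but Theorem 3 uses a particular one. We do not know whether the Ramsey axioms are needed when the symbolic constants are ordered lexicographically, or like the natural numbers.

Theorem 1 does not describe $Ind_0$, which already suffices for program (1). Does it correspond to a natural restriction on resolution?

Finally, our completeness proofs use induction for a formula that talks about coded derivations. Such a formula is unlikely to help a programmer or a theorem prover. It would be useful to find classes of programs for which the induction formulas can be read off the rules.
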